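# Total variation uniform noise removal at critical contrast: a noise-free ROF limit with applications to inexact augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which image is returned when the total variation is minimized under the $\ell_\infty$ constraint associated with uniform noise of a fixed level $\delta$. We work on periodic $N\times N$ grids, with $N$ a power of two and a fixed, nonnegative, finitely supported blur kernel. For a bounded image scaled to amplitude $c\delta/N$, we prove that all rescaled solutions converge almost surely in $L^2$ to the Rudin–Osher–Fatemi (ROF) solution for the *clean, unblurred* image. The fidelity weight is $\kappa c/4$, where $\kappa$ is a capacity of the kernel. It equals $2+\sqrt2$ without blur and is never smaller, so blur never increases the limiting error. Started at zero with parameters of order $\sqrt N$, the inexact augmented Lagrangian method of Bai and Ma has ergodic averages with the same limit once the number of outer iterations grows faster than $\sqrt N$. With exact subproblem solves this order is sharp whenever the limit is nonzero. In the appendix we bound the risk for arbitrary images; without blur, the bound is minimax optimal over total variation balls of radius between $4\delta$ and $\delta N^2$.

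**Key words:** image restoration, uniform noise, total variation, homogenization, inexact augmented Lagrangian method, convergence complexity

**Mathematics Subject Classification (2010):** 49J45; 62G08; 65K10; 90C25

## 1 Introduction

We consider the total variation (TV) model for uniform noise removal

$$\min_{\mathbf x}\Big\{\theta(\mathbf x):=\sum_i|(\nabla \mathbf x)_i|\ \Big|\ \|H\mathbf x-\mathbf y\|_\infty\le\delta\Big\}.\tag{1}$$

Here $\mathbf x$ is a real array on $\Omega_N=(\mathbb Z/N\mathbb Z)^2$, $(\nabla_l\mathbf x)_i=\mathbf x_{i+e_l}-\mathbf x_i$ for $l=1,2$, and $|\cdot|$ is the Euclidean length. The blur is $(H\mathbf x)_i=\sum_jh_j\mathbf x_{i+j}$, where the kernel $h\ge0$ on $\mathbb Z^2$ has finite support and sum one. The data come from a clean image $\mathbf f$ through

$$\mathbf y=H\mathbf f+\delta\xi,\qquad \xi_i\ \text{independent and uniform on }[-1,1].\tag{2}$$

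Problem (1) has a solution, since $\mathbf f$ is feasible and $H$ preserves constants. Throughout, $h$ and $\delta>0$ are fixed, $N\ge2$ runs through the powers of two, and the noise arrays are defined on one probability space. We write $\|\cdot\|$ for the Euclidean norm of an array, $t_+=\max\{t,0\}$, and $C$ for constants depending at most on $h$.

Model (1) appears in [17] and serves as a test problem in [3, 10], where algorithms are compared by the distance of their output from $\mathbf f$. Their convergence theory, however, concerns the distance from a solution of (1). So we ask: *what is the solution of (1) when the noise is really uniform, and how many iterations does it take to see it?*

Let $F$ be a bounded measurable function on the unit torus $\mathbb T=(\mathbb R/\mathbb Z)^2$, and let $F^N$ be its array of pixel averages. We take

$$\mathbf f=a_NF^N,\qquad a_N>0,\qquad c_N:=Na_N/\delta\to c\in[0,\infty].\tag{3}$$

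Define the capacity of the kernel by

$$\kappa=\inf\Big\{\theta(w)\ \Big|\ w:\mathbb Z^2\to\mathbb R\text{ has finite support and }\sum_jh_jw_j=1\Big\}.\tag{4}$$

Theorem 3.1 shows that $\delta/N$ is the critical contrast. After division by $a_N$, the solutions become flat if $c=0$, and they converge to $F$ in $L^1$ if $c=\infty$ and $F$ has bounded variation. If $0<c<\infty$, they converge in $L^2$ to the unique minimizer $U^*$ of the ROF functional [14]

$$J(U)=|DU|(\mathbb T)+\frac{\kappa c}{4}\int_{\mathbb T}(U-F)^2.\tag{5}$$

Thus *the hard constraint turns into a least-squares fit to the clean image*. The noise disappears from the limit, and the blur enters only through $\kappa$.

A heuristic explains the constant. A small error $t$ violates the constraint at a given pixel with probability $|t|/(2\delta)$, and then by $|t|/2$ on average. A local spike repairs the violation at cost $\kappa$ per unit, so the mean cost is $\kappa t^2/(4\delta)$.

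For the algorithmic question, write the constraint as $A\mathbf x\ge b$ with $A=(H;-H)$ and $b=(\mathbf y-\delta\mathbf 1;-\mathbf y-\delta\mathbf 1)$, so that $\|A\|^2=2$. The accelerated inexact augmented Lagrangian method (AI-ALM) of Bai and Ma [3], with their choice $Q=\tau\mathbf I-2\beta A^{\mathsf T}A$ and a zero initial point, is as follows.

**Algorithm 1** [AI-ALM for Problem (1)]

1. Set $\mathbf x^0=v^0=\mathbf 0$ and $\lambda^0=\mathbf 0$. Choose $\tau>4\beta>0$, $\sigma\in[0,1)$ and $\gamma\in(0,2)$. Repeat Steps 2–4 for $k=0,1,\dots$
2. Find $\widetilde{\mathbf x}^k$ and $d^k\in\partial\theta(\widetilde{\mathbf x}^k)-A^{\mathsf T}\lambda^k+\tau(\widetilde{\mathbf x}^k-\mathbf x^k)$ such that $2|\langle v^k-\widetilde{\mathbf x}^k,d^k\rangle|+\|d^k\|^2\le(2-\gamma)\sigma\Delta_k$.
3. Set $\widetilde\lambda^k=\big(\lambda^k-\beta[A(2\widetilde{\mathbf x}^k-\mathbf x^k)-b]\big)_+$ and $v^{k+1}=v^k-d^k$.
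4. Set $(\mathbf x^{k+1};\lambda^{k+1})=(1-\gamma)(\mathbf x^k;\lambda^k)+\gamma(\widetilde{\mathbf x}^k;\widetilde\lambda^k)$.

One of the criteria (C1)–(C3) of [3] is used throughout a run. They correspond, respectively, to

$$\Delta_k=\|\widetilde{\mathbf x}^k-\mathbf x^k\|_Q^2,\qquad \Delta_k=\|\widetilde{\mathbf x}^{k-1}-\mathbf x^{k-1}\|_Q^2,\qquad \Delta_k=\tfrac1{2\beta}\|\widetilde\lambda^{k-1}-\lambda^{k-1}\|^2,$$

with $\Delta_0=0$ in the last two cases. For $0<c<\infty$, Theorem 3.2 shows that the averaged iterates reach $U^*$ after $T\gg\sqrt N$ outer iterations when $\beta,\tau\asymp\sqrt N$. If $U^*\neq0$, then $o(\sqrt N)$ exactly solved iterations do not suffice for any $\beta,\tau$.

We now comment on the closest earlier work. The $L^\infty$ fitting theory in [7] treats the noise as a bounded perturbation whose level tends to zero. Risk bounds at a fixed noise level are known for least-squares TV denoising under Gaussian noise; see [11, 15] and, recently, [18]. These give orders of magnitude for a different estimator. For instance, the squared error bound of order $\delta\theta(\mathbf f)\log N+\delta^2$ in [11] exceeds $\|\mathbf f\|^2$ at the critical contrast. That the extreme observations carry the information under uniform noise is well known [12].

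Capacitary terms produced by many small obstacles are classical in homogenization [5, 6], with random versions in [4, 8] and a lattice version in [16]. We follow that strategy, and our Lemma 3.1 is in the spirit of the joining lemma of [2]. Here the energy has linear growth, and every pixel carries a two-sided obstacle of random height acting through a convolution. The quadratic term in (5) comes from the distribution of those heights. To our knowledge, neither the limit of (1) nor its dependence on the blur has been identified before.

Section 2 rescales the problem and collects three lemmas. Section 3 proves the two main theorems, and Section 4 gives an explicit example. Section 5 concludes, and the appendix treats images of arbitrary contrast.

## 2 Preliminary

Write $\mathbf x=a_Nu$ and identify $u$ with the step function equal to $u_i$ on $(i+[0,1)^2)/N$, so that $\|u\|_{L^2}=\|u\|/N$. Let $\mu[u]$ be the measure on $\mathbb T$ with mass $|(\nabla u)_i|/N$ at $i/N$. Its total mass is $E(u)=\theta(u)/N$. The array $g=HF^N$ satisfies $\|g\|_\infty\le\|F\|_\infty$ and $g\to F$ in $L^1$.

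Write $\xi_i=\chi_i(1-s_i/N)$, where $\chi_i$ is a fair sign and $s_i$ is independent of it and uniform on $[0,N]$. The constraint in (1) becomes

$$-s_i/c_N\le\chi_i(Hu-g)_i\le(2N-s_i)/c_N\qquad\text{for all } i.\tag{6}$$

The violation of the left inequality is $r_i((Hu)_i)$, where

$$r_i(t)=\big(\chi_i(g_i-t)-s_i/c_N\big)_+\tag{7}$$

is convex and 1-Lipschitz. For a positive integer $M$, let $I_M=\{i\mid s_i\le M\}$ and

$$\psi_M(t)=\frac12\int_0^M(|t|-s/c)_+\,ds,\tag{8}$$

with $s/0=\infty$ and $s/\infty=0$. If $c<\infty$, then $\psi_M(t)\uparrow ct^2/4$ as $M\to\infty$. If $c=\infty$, then $\psi_M(t)=M|t|/2$.

For an integer $1\le r<N/2$, let $B_r(i)=i+\{-r,\dots,r\}^2$. We denote by $u_B$ the mean of $u$ over a set $B$, and put $m_r(i)=u_{B_r(i)}$ and $\theta(u;B)=\sum_{j\in B}|(\nabla u)_j|$. Finally, set

$$R=\lceil N^{1/8}\rceil,\qquad I_M'=\{i\in I_M\mid B_{2R}(i)\cap I_M=\{i\}\}.$$

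The squares $B_R(i)$, $i\in I'_M$, are pairwise disjoint.

We use the standard theory of $BV$ functions [1]. In particular, $BV(\mathbb T)\subset L^2$, and $|DU|$ has no atoms.

**Lemma 2.1** *(i) If $B=B_r(i)$ or $B=\Omega_N$, and $\emptyset\ne B'\subset B$, then*

$$\Big(\sum_{j\in B}|u_j-u_B|^2\Big)^{1/2}\le C\theta(u;B),\qquad |u_{B'}-u_B|\le\frac{C\theta(u;B)}{|B'|^{1/2}}.\tag{9}$$

*(ii) If $E(u^N)$ and $\int u^N$ are bounded, then $\{u^N\}$ is relatively compact in $L^1$. If also $u^N\to U$ in $L^1$, then $U\in BV$ and $\int\phi\,d|DU|\le\liminf\int\phi\,d\mu[u^N]$ for every continuous $\phi\ge0$.*

**Proof.** The variation of the step function inside the square corresponding to $B$ is at most $\sqrt2\,\theta(u;B)/N$. The planar Sobolev–Poincaré inequality and the Cauchy–Schwarz inequality give (i), and the compact embedding of $BV$ in $L^1$ gives compactness. Summation by parts shows that the vector measures with masses $(\nabla u^N)_i/N$ converge weakly to $DU$. The last claim is the lower semicontinuity of their variations. ■

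**Lemma 2.2** *We have $\kappa\ge\max\{2+\sqrt2,\ 2\sqrt2/\|h\|\}$, and $\kappa=2+\sqrt2$ if $H=\mathbf I$.*

**Proof.** Let $w$ be admissible in (4). Some entry of $w$ is at least one; translate it to the origin. The variation of $w$ along each of the four half-axes is then at least one. Use $|\nabla w|\ge|\nabla_lw|$ on the $l$-th axis away from the origin, and $|\nabla w|\ge(|\nabla_1w|+|\nabla_2w|)/\sqrt2$ at the origin. The two negative half-axes contribute at least $1$ each, and the two positive ones at least $1/\sqrt2$ each. Hence $\theta(w)\ge2+\sqrt2$, with equality for the indicator of a pixel.

Next, $|w_i|$ is at most half the variation along its row, and at most half the variation along its column. Multiplying these bounds and summing gives

$$\|w\|^2\le\tfrac14\|\nabla_1w\|_1\|\nabla_2w\|_1\le\theta(w)^2/8.$$

Since $1\le\|h\|\|w\|$, the second bound follows. ■

**Lemma 2.3** *Almost surely, the following hold for every $M$.*

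*(i) For all large $N$, we have $|I_M|\le2MN$, every $B_r(j)$ contains at most $18Mr^2/N+4\log N$ points of $I_M$, and every $B_{2R}(j)$ contains at most two.*

*(ii) $|I_M\setminus I'_M|=o(N)$.*

*(iii) For all $\phi,V\in C(\mathbb T)$,*

$$\frac1N\sum_{i\in I_M}\phi(i/N)\,r_i(V(i/N))\to\int_{\mathbb T}\phi\,\psi_M(V-F).\tag{10}$$

*The same limit holds with $I'_M$ in place of $I_M$.*

**Proof.** For $N\ge M$, pixels belong to $I_M$ independently with probability $M/N$. Chebyshev's inequality gives $\mathbb P(|I_M|>2MN)=O(1/N)$.

A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\mathbb P(X\ge2\mathbb EX+4\log N)\le N^{-4}$. We apply this to the at most $N^3$ squares $B_r(j)$.

There are $O(N^2R^4)$ triples of pixels lying in a common $B_{2R}(j)$. The probability that one of them lies in $I_M$ is $O(R^4/N)=O(N^{-1/2})$. Similarly, $\mathbb E|I_M\setminus I'_M|=O(R^2)$, so this number exceeds $N^{3/4}$ with probability $O(N^{-1/2})$. All these probabilities are summable over powers of two, and the Borel–Cantelli lemma gives (i) and (ii).

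For fixed $\phi,V$, the left side of (10) has variance $O(1/N)$ and mean

$$\frac1{N^2}\sum_i\phi(i/N)\,\frac12\int_0^M\big(|g_i-V(i/N)|-s/c_N\big)_+ds.$$

This tends to the right side, because $g\to F$ in $L^1$ and $c_N\to c$. Hence (10) holds almost surely on a countable dense set of pairs $(\phi,V)$. It extends to all pairs since $|I_M|\le2MN$, and to $I'_M$ by (ii). ■

## 3 Convergence analysis

We fix a noise realization for which Lemma 2.3 holds. All the proofs in this section are then deterministic, and $N$ is taken sufficiently large.

### 3.1 Variational characterization of the limit

We first show that the spikes at the pixels of $I_M$ must be paid for in addition to the variation of the visible image.

**Lemma 3.1** *Fix $M$, and let $u=u^N$ satisfy $E(u)\le E_0$. There are arrays $\check u=\check u^N$ with $E(\check u)$ bounded and $\|u-\check u\|_{L^1}\to0$ such that, for every continuous $\phi:\mathbb T\to[0,1]$ and every $\epsilon\in(0,1/8]$,*

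$$\int\phi\,d\mu[\check u]+\frac\kappa N\sum_{i\in I'_M}\phi(i/N)\big|(Hu)_i-m_L(i)\big|\le\int\phi\,d\mu[u]+CME_0\epsilon+o(1),\tag{11}$$

*where $L=\lfloor\epsilon N\rfloor$.*

**Proof.** Define $\zeta_0=1$ and $\zeta_j=\min\{1,(2-2\log\|j\|_\infty/\log R)_+\}$ for $j\neq0$. Then $\zeta=1$ on the support of $h$, and $\zeta$ is supported in $B_{R-1}(0)$. Since $|(\nabla\zeta)_j|\le C/((1+\|j\|_\infty)\log R)$, we have $\|\nabla\zeta\|^2\le C/\log R$. Set

$$w^i=\zeta_{\cdot-i}\,(u-m_R(i))\quad(i\in I'_M),\qquad \check u=u-\sum_{i\in I'_M}w^i.$$

By (9) and the disjointness of the squares, $\|u-\check u\|_{L^1}\le CRE_0/N\to0$.

The product rule gives $\nabla w^i=\zeta_{\cdot-i}\nabla u+\varrho^i$, where the $l$-th component of $\varrho^i_j$ is $(\nabla_l\zeta)_{j-i}(u_{j+e_l}-m_R(i))$. This component vanishes unless both $j$ and $j+e_l$ lie in $B_R(i)$. So (9) and the Cauchy–Schwarz inequality yield

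$$\sum_j|\varrho^i_j|\le C\theta(u;B_R(i))/\sqrt{\log R}.$$

On $B_R(i)$ we have $\nabla\check u=(1-\zeta_{\cdot-i})\nabla u-\varrho^i$, and hence

$$|\nabla\check u|+|\nabla w^i|\le|\nabla u|+2|\varrho^i|.$$

Outside these squares, $\nabla\check u=\nabla u$. Summing shows that $E(\check u)$ and $N^{-1}\sum_i\theta(w^i)$ are bounded. Summing with the weight $\phi$, whose oscillation on the squares tends to zero uniformly, gives

$$\int\phi\,d\mu[\check u]+\frac1N\sum_{i\in I'_M}\phi(i/N)\theta(w^i)\le\int\phi\,d\mu[u]+o(1).$$

We may regard $w^i$ as finitely supported on $\mathbb Z^2$. By (4),

$$\theta(w^i)\ge\kappa|(Hw^i)_i|=\kappa|(Hu)_i-m_R(i)|.$$

It remains to replace $m_R$ by $m_L$. For $r<L$ and $r'=\min\{2r,L\}$, inequality (9) and Lemma 2.3(i) give

$$\sum_{i\in I_M}|m_r(i)-m_{r'}(i)|\le\frac Cr\sum_{i\in I_M}\theta(u;B_{r'}(i))\le C\theta(u)\Big(\frac{Mr}N+\frac{\log N}r\Big).$$

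Summing over the radii $r=R,2R,4R,\dots$ below $L$, we obtain

$$\frac1N\sum_{i\in I_M}|m_R(i)-m_L(i)|\le CE_0\Big(M\epsilon+\frac{\log N}R\Big).$$

This proves (11). ■

To cover the infeasible iterates of AI-ALM as well, we require only that

$$\frac1N\sum_{i\in I_M}r_i\big((Hu^N)_i\big)\to0\qquad\text{for every }M.\tag{12}$$

**Corollary 3.1** *Let $c\in(0,\infty]$, and suppose that $E(u^N)\le E_0$ and (12) holds. Every subsequence has a further subsequence along which $u^N\to U\in BV$ in $L^1$ and $\mu[u^N]\rightharpoonup\mu$, where*

$$\mu\ge|DU|+\kappa\,\psi_M(U-F)\,dz\qquad\text{for every }M.\tag{13}$$

**Proof.** We first bound the means $t_N=\int u^N$. Take $M=1$, $\phi=1$ and $\epsilon=1/8$. By (9), $|m_L(i)-t_N|\le CE_0$. So, by (11) and (12), the functions

$$\Gamma_N(t)=\frac1N\sum_{i\in I'_1}r_i(t)$$

are bounded at $t=t_N$. They are convex and converge pointwise to $\int\psi_1(t-F)$, which tends to infinity with $|t|$ because $c>0$. Hence $t_N$ is bounded. Lemma 2.1(ii) and weak compactness of measures provide the subsequence.

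Now let $M,\phi,\epsilon$ be arbitrary, and let $U_\epsilon(z)$ be the mean of $U$ over $z+[-\epsilon,\epsilon]^2$. This function is continuous, and $\max_i|m_L(i)-U_\epsilon(i/N)|\to0$. Since $r_i$ is 1-Lipschitz, we have, uniformly in $i$,

$$|(Hu^N)_i-m_L(i)|\ge r_i(U_\epsilon(i/N))-r_i((Hu^N)_i)-o(1).$$

Insert this into (11), use (10) and (12), and apply Lemma 2.1(ii) to $\check u^N\to U$. We get

$$\int\phi\,d|DU|+\kappa\int\phi\,\psi_M(U_\epsilon-F)\le\int\phi\,d\mu+CME_0\epsilon.$$

As $\psi_M$ is Lipschitz and $U_\epsilon\to U$ in $L^1$, letting $\epsilon\to0$ proves (13). ■

Next we construct exactly feasible images with the matching cost.

**Lemma 3.2** *Let $c<\infty$, $V\in C^\infty(\mathbb T)$ and $\kappa'>\kappa$. For all large $N$ there are arrays $p^N$ satisfying (6), with $\|p^N\|_\infty$ bounded and*

$$\limsup_N E(p^N)\le\int|\nabla V|+\frac{\kappa'c}4\int(V-F)^2.$$

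**Proof.** Choose $w$ admissible in (4) with $\theta(w)\le\kappa'$. Let $S$ be the support of $h$, and put

$$K=\max\Big\{\|w\|_\infty,\max_{j\in S}1/h_j\Big\},\qquad D_0=\|V\|_\infty+\|F\|_\infty.$$

Fix an integer $M>cD_0(1+2K)$.

For $i\in I'_M$, let $w^i=w_{\cdot-i}$. If $i\in I_M\setminus I'_M$, there is exactly one other point $i'\in I_M\cap B_{2R}(i)$. A nonempty finite subset of $\mathbb Z^2$ is not contained in a nontrivial translate of itself, so some $j\in S$ satisfies $i+j\notin i'+S$. In this case let $w^i=\mathbf 1_{\{i+j\}}/h_j$. In both cases $w^i$ and $Hw^i$ are bounded by $K$ and supported in $B_{2R}(i)$. Moreover, $Hw^i$ equals one at $i$ and zero at every other point of $I_M$.

With $V^N_i=V(i/N)$ and $\alpha_i=r_i((HV^N)_i)\in[0,D_0]$, define

$$p^N=V^N+\sum_{i\in I_M}\chi_i\alpha_iw^i.$$

By Lemma 2.3(i), each pixel lies in at most two of the squares $B_{2R}(i)$, $i\in I_M$. Therefore

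$$\max\{\|p^N\|_\infty,\ \|Hp^N-g\|_\infty\}\le D_0(1+2K)\le M/c_N.$$

This gives the right inequality of (6) everywhere, and the left one outside $I_M$. For $i\in I_M$ we have $(Hp^N)_i=(HV^N)_i+\chi_i\alpha_i$, so the left inequality holds by (7).

Finally, Lemma 2.3(ii) gives

$$E(p^N)\le E(V^N)+\frac{\kappa'}N\sum_{i\in I_M}\alpha_i+o(1).$$

Here $E(V^N)\to\int|\nabla V|$. Since $\|HV^N-V^N\|_\infty\to0$, it follows from (10) that $N^{-1}\sum_{i\in I_M}\alpha_i\to\int\psi_M(V-F)\le\frac c4\int(V-F)^2$. ■

### 3.2 Limit of the solutions and iteration complexity

**Theorem 3.1** *Assume (2) and (3) with $F\in L^\infty(\mathbb T)$. Almost surely, the following hold for every choice of solutions $a_Nu^N$ of (1).*

*(i) If $c=0$, then $\|u^N-\int u^N\|_{L^2}\to0$.*

*(ii) If $0<c<\infty$, then*

$$u^N\to U^*\ \text{ in }L^2,\qquad \mu[u^N]\rightharpoonup|DU^*|+\frac{\kappa c}4(U^*-F)^2\,dz.\tag{14}$$

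*More generally, (14) holds for any arrays satisfying (12) and $\limsup E(u^N)\le J(U^*)$.*

*(iii) If $c=\infty$ and $F\in BV$, then $u^N\to F$ in $L^1$.*

**Proof.** For (i), Lemma 3.2 with $V=0$ gives $E(u^N)\to0$, and (9) applies.

For (iii), the array $F^N$ satisfies (6), so $E(u^N)\le E(F^N)\le2|DF|(\mathbb T)$. By (13), every cluster point $U$ satisfies $\kappa M\|U-F\|_{L^1}\le4|DF|(\mathbb T)$ for all $M$. Hence $U=F$.

For (ii), mollification shows that $J(U^*)$ is the infimum of $J$ over smooth functions. By Lemma 3.2, solutions therefore satisfy $\limsup E(u^N)\le J(U^*)$, and it suffices to prove the general statement. Take a subsequence as in Corollary 3.1. Letting $M\to\infty$ in (13) gives $\mu\ge|DU|+\frac{\kappa c}4(U-F)^2dz$, and so

$$J(U^*)\ge\mu(\mathbb T)\ge J(U).$$

Thus $U=U^*$ and $\mu$ is the measure in (14). The whole sequence therefore converges in $L^1$, and $\mu[u^N]\rightharpoonup\mu$.

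To obtain convergence in $L^2$, write $u=u^N$ and $L=\lfloor\epsilon N\rfloor$ with $\epsilon\le1/8$. Comparing both $u_i$ and $m_L(i)$ with $m_{2L}(j)$ by (9), we find

$$\sum_{i\in B_L(j)}|u_i-m_L(i)|^2\le C\theta(u;B_{2L}(j))^2.$$

Sum over $j$ and divide by $(2L+1)^2N^2$ to get

$$\|u-m_L\|_{L^2}^2\le CE(u)\max_j\theta(u;B_{2L}(j))/N.$$

Since $m_L\to U^*_\epsilon$ uniformly, it follows that

$$\limsup_N\|u^N-U^*_\epsilon\|_{L^2}^2\le CJ(U^*)\sup_z\mu\big(z+[-3\epsilon,3\epsilon]^2\big).$$

The right side vanishes as $\epsilon\to0$, because $\mu$ is a finite measure without atoms on a compact space. Also $U^*_\epsilon\to U^*$ in $L^2$, which completes the proof. ■

We now turn to AI-ALM and its ergodic iterate $\bar{\mathbf x}_T=T^{-1}\sum_{k=0}^{T-1}\widetilde{\mathbf x}^k$. The key point is that (12) involves only $O(N)$ of the $2N^2$ constraints. No bound on an optimal multiplier or on $H^{-1}$ is needed.

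**Theorem 3.2** *Assume (2) and (3) with $F\in L^\infty(\mathbb T)$ and $0<c<\infty$. Fix $\gamma,\sigma$, and let $\beta,\tau,T$ depend on $N$. Almost surely, Algorithm 1 has the following properties.*

*(i) If $(1+\tau+N/\beta)/T\to0$, then $\bar{\mathbf x}_T/a_N\to U^*$ in $L^2$ under each of (C1)–(C3). In particular, this holds for $\beta=\sqrt N$, $\tau=5\sqrt N$ and $T/\sqrt N\to\infty$.*

*(ii) If $d^k=\mathbf 0$ for all $k$ and $T/\sqrt N\to0$, then $\bar{\mathbf x}_T/a_N\to0$ in $L^2$ for every choice of $\tau>4\beta>0$.*

**Proof.** Let $\mathcal L(\mathbf x,\lambda)=\theta(\mathbf x)-\langle\lambda,A\mathbf x-b\rangle$. For $\mathbf w=(\mathbf x;\lambda)$ with $\lambda\ge\mathbf 0$, put

$$G=\begin{bmatrix}\tau\mathbf I&A^{\mathsf T}\\A&\frac1\beta\mathbf I\end{bmatrix}\succ\mathbf 0,\qquad\Phi_k=\frac1\gamma\|\mathbf w-\mathbf w^k\|_G^2+\|\mathbf x-v^k\|^2.$$

The one-step estimate [3, inequality (14)], combined with Step 2, reads

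$$\begin{aligned}2\big\{\mathcal L(\widetilde{\mathbf x}^k,\lambda)-\mathcal L(\mathbf x,\widetilde\lambda^k)\big\}\le{}&\Phi_k-\Phi_{k+1}\\&+(2-\gamma)\Big\{\sigma\Delta_k-\|\widetilde{\mathbf x}^k-\mathbf x^k\|_Q^2-\tfrac1{2\beta}\|\widetilde\lambda^k-\lambda^k\|^2\Big\}.\end{aligned}$$

(With the projected dual update, the identity for $\widetilde\lambda^k$ in the proof of [3, Lemma 3.1] becomes an inequality in the required direction.) Under each criterion, the terms in the last braces have a nonpositive sum over $0\le k<T$. Use convexity, $\widetilde\lambda^k\ge\mathbf 0$ and $G\preceq2\,\mathrm{diag}(\tau\mathbf I,\mathbf I/\beta)$. For every feasible $\mathbf x$ we obtain

$$\theta(\bar{\mathbf x}_T)+\langle\lambda,b-A\bar{\mathbf x}_T\rangle\le\theta(\mathbf x)+\frac{(1+\tau)\|\mathbf x\|^2+\|\lambda\|^2/\beta}{\gamma T}.\tag{15}$$

Write $\bar{\mathbf x}_T=a_Nu^N$ and take $\mathbf x=a_Np^N$ from Lemma 3.2, so that $\|\mathbf x\|=O(Na_N)=O(1)$. Fix $M$ and $\rho>0$. Let $\lambda$ equal $\rho$ on those left inequalities of (6) that have $i\in I_M$ and are violated by $u^N$, and zero elsewhere. Then $\|\lambda\|^2\le2\rho^2MN$. Dividing (15) by $Na_N=c_N\delta$ gives

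$$E(u^N)+\frac\rho N\sum_{i\in I_M}r_i((Hu^N)_i)\le E(p^N)+O\Big(\frac{1+\tau+N/\beta}T\Big).$$

Take the upper limit and then the infimum over $V$ and $\kappa'$. The upper limit of the left side is thus at most $J(U^*)$. As $\rho$ is arbitrary, (12) holds and $\limsup E(u^N)\le J(U^*)$. Theorem 3.1(ii) now gives (i).

For (ii), the exact map $\mathbf w^k\mapsto\widetilde{\mathbf w}^k=(\widetilde{\mathbf x}^k;\widetilde\lambda^k)$ is the resolvent, in the metric $G$, of the monotone saddle-point operator of $\mathcal L$ on $\lambda\ge\mathbf 0$. Its relaxation is nonexpansive, so $\|\widetilde{\mathbf w}^k-\mathbf w^k\|_G$ is nonincreasing. We have $\widetilde{\mathbf w}^0=(\mathbf 0;\beta b_+)$ and $\|(\mathbf x;\lambda)\|_G^2\ge(\tau-2\beta)\|\mathbf x\|^2$ for all $\mathbf x,\lambda$. Consequently,

$$2\beta\|\widetilde{\mathbf x}^k-\mathbf x^k\|^2\le\|\widetilde{\mathbf w}^0\|_G^2=\beta\|b_+\|^2,$$

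and hence $\|\widetilde{\mathbf x}^k\|\le\sqrt2\,T\|b_+\|$ for $k<T$.

Fix $M>c\|F\|_\infty$. For large $N$, the nonzero entries of $b_+$ are among the numbers $a_Nr_i(0)\le a_N\|F\|_\infty$ with $i\in I_M$. Therefore

$$\|\widetilde{\mathbf x}^k/a_N\|_{L^2}\le2\sqrt M\,\|F\|_\infty\,T/\sqrt N\qquad(k<T),$$

which proves (ii). ■

**Remark 3.1** *The second limit in (14) shows where the fidelity term is stored. It is total variation carried by spikes that vanish in $L^2$. The first limit gives the restoration error exactly: solutions $\mathbf x^N$ of (1) satisfy $\|\mathbf x^N-\mathbf f\|\to c\delta\|U^*-F\|_{L^2}$.*

**Remark 3.2** *There is no analogue for Gaussian noise of fixed variance. For $c<\infty$ the norms $\|H\mathbf f\|$ are bounded, so the laws of the Gaussian data for any two images $F$ are mutually contiguous. An estimator with a deterministic limit for one image then has the same limit, in probability, for every image.*

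## 4 The effect of blur

Comparing the minimizers of (5) for two weights shows that $\|U^*-F\|_{L^2}$ is nonincreasing in $\kappa$. By Lemma 2.2, *at the critical contrast, blurring the image before the noise is added never increases the limiting error.* Blur makes it more expensive to satisfy a single constraint by a spike.

The gain can be large. Let $F(z)=1$ for $0\le z_1<1/2$ and $F(z)=-1$ otherwise. Then $4F$ is the $z_1$-derivative of a periodic function bounded by one. For any $U\in BV$ and $t=\int FU$, we thus have $|DU|(\mathbb T)\ge4|t|$ and $\|U-F\|_{L^2}^2\ge(1-t)^2$. Both are equalities for $U=tF$, so

$$U^*=\Big(1-\frac8{\kappa c}\Big)_+F.$$

The experiments in [3] use the $9\times9$ Gaussian kernel with standard deviation $2.5$. For this kernel,

$$\|h\|=\frac{\sum_{j=-4}^4e^{-j^2/6.25}}{\big(\sum_{j=-4}^4e^{-j^2/12.5}\big)^2}<0.13,$$

and Lemma 2.2 gives $\kappa>21$. Take $c=2$. Without blur, $U^*=0$ and the pattern is erased. With this blur, $U^*=tF$ with $t>0.8$.

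**Remark 4.1** *For $c<\infty$, the proofs use only two properties of the deterministic array $g$: that $\|g\|_\infty\le\|F\|_\infty$ and that $g\to F$ in $L^1$. Hence Theorem 3.1(i)–(ii) and Theorem 3.2 remain valid if the data are unblurred while (1) is solved with a blur $H$. Feasibility for large $N$ follows from Lemma 3.2. For the $m\times m$ box kernel we have $\kappa\ge2\sqrt2\,m$. If $0<c<\infty$ and $F\in BV$, then $J(U^*)\le J(F)$ gives*

$$\|U^*-F\|_{L^2}^2\le\frac{\sqrt2\,|DF|(\mathbb T)}{cm}.$$

*So an artificial blur in the constraint makes the limiting bias as small as desired.*

## 5 Brief conclusion

At contrast of order $\delta/N$, the TV model for uniform noise is asymptotically the ROF model for the clean image, with a weight fixed by the capacity of the blur kernel. From a zero start, the threshold for AI-ALM to reach a nonzero limit is $\sqrt N$ outer iterations, in the sense of Theorem 3.2. These results are asymptotic. We have not proved a rate in (14) or bounded the work of the inner solver, and both questions deserve further study.

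## Appendix: Extension to images of arbitrary contrast

Here we drop (3) and allow any array $\mathbf f$. All constants in this appendix are absolute. By scaling, we take $\delta=1$ in the definitions, the lemma and the proofs.

Call a dyadic square of side $r$ *good* if, for each of the two signs, at least half of its rows contain a pixel with $1\pm\xi_i\le8/r$. For a given sign, a row fails with probability at most $e^{-4}$. So a square is bad with probability at most $2\cdot2^re^{-2r}\le2e^{-r}$. Call a square *defective* if one of its four dyadic children is bad; this has probability at most $8e^{-r/2}$.

Using the periodic sup-distance, define

$$\eta_i=\max_{B\text{ defective}}\big(\mathrm{side}(B)-\mathrm{dist}(i,B)/144\big)_+,$$

with $\eta=0$ if no square is defective. This weight resembles the minimal radius of stochastic homogenization [9]. At each scale only boundedly many squares affect $\eta_i$, and there are at most $N^2$ squares at that scale. Union bounds therefore give

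$$|\nabla_l\eta|\le1/144,\qquad\mathbb E\eta_i\le C,\qquad\mathbb E\max_i\eta_i\le C\log N.\tag{A1}$$

**Lemma A.1** *Suppose that $\Omega_N$ is good and $\|z-\xi\|_\infty\le1$. With $Z_i=z_i|z_i|$, we have*

$$\|z\|^2\le64+96\,\theta(z)+3\sum_i\eta_i|(\nabla Z)_i|.\tag{A2}$$

**Proof.** Note that $|z_i|\le2$. Fix $8/N\le t<2$ and let $S=\{z>t\}$. Starting from $\Omega_N$, keep splitting every square that is not defective and has side at least $16/t$. Each final square $B$ is good, and its side satisfies $8/t\le r\le16/t+\eta_i$ for all $i\in B$. As $z_i\le1+\xi_i$, at least half of its rows contain a pixel outside $S$.

Let $P_1$ and $P_2$ count the horizontal and vertical neighboring pairs in $B$ that are separated by $S$. One of the rows just mentioned contains at most $2P_1/r$ separated pairs, and hence at most $2P_1$ points of $S$. Any other row contains at most $P_2$ more points of $S$. Thus $|S\cap B|\le2r(P_1+P_2)$, and

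$$|S|\le2\sum_{i,l}(16/t+\eta_i)\,|(\nabla_l\mathbf 1_S)_i|.$$

Multiply by $2t$, integrate in $t$, and add the same bound for $-z$. The levels below $8/N$ contribute at most $64$ to $\|z\|^2$, so

$$\|z\|^2\le64+\sum_{i,l}\big(64|(\nabla_lz)_i|+2\eta_i|(\nabla_lZ)_i|\big).$$

This implies (A2). ■

**Theorem A.1** *Assume (2), and let $\mathbf x$ be any measurable choice of solution of (1).*

*(i) We have $\mathbb E\|H(\mathbf x-\mathbf f)\|^2\le C\delta\big(\theta(\mathbf f)\log N+\delta\big)$.*

*(ii) If $H=\mathbf I$, then $\mathbb E\|\mathbf x-\mathbf f\|^2\le C\delta\big(\theta(\mathbf f)+\delta\big)$.*

*(iii) If $H=\mathbf I$ and $4\delta\le\Theta\le\delta N^2$, then every estimator $\widehat{\mathbf f}$ satisfies $\sup_{\theta(\mathbf f)\le\Theta}\mathbb E\|\widehat{\mathbf f}-\mathbf f\|^2\ge\delta\Theta/64$.*

**Proof.** Put $z=H(\mathbf x-\mathbf f)$. Then $\|z-\xi\|_\infty\le1$ and $\theta(z)\le\theta(\mathbf x-\mathbf f)\le2\theta(\mathbf f)$. The event that $\Omega_N$ is bad contributes at most $8N^2e^{-N}\le C$ to $\mathbb E\|z\|^2$, so we may work on its complement. Since $|\nabla Z|\le4|\nabla z|$, statement (i) follows from (A1) and (A2).

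Now let $H=\mathbf I$. By optimality, there are subgradients $q_i$ of $|\cdot|$ at $(\nabla\mathbf x)_i$ such that $\sum_i\langle q_i,\nabla(\mathbf x'-\mathbf x)_i\rangle\ge0$ for every feasible $\mathbf x'$. For small $t>0$, each entry of $\mathbf x'=\mathbf x-t\eta Z$ lies between the entries of $\mathbf x$ and $\mathbf f$, so $\mathbf x'$ is feasible. The product rule and (A1) give

$$\sum_i\eta_i\langle q_i,(\nabla Z)_i\rangle\le\|z\|^2/72.\tag{A3}$$

We claim that, at every pixel $i$,

$$|\nabla Z|\le12\langle q,\nabla Z\rangle+96|\nabla\mathbf f|.\tag{A4}$$

This is trivial if $\nabla z=0$. Otherwise let $\nu=\nabla z/|\nabla z|$, and assume by symmetry that $|\nabla_1z|\ge|\nabla_2z|$. We can write $\nabla_lZ=\omega_l\nabla_lz$ with

$$\tfrac12(|z_i|+|z_{i+e_l}|)\le\omega_l\le|z_i|+|z_{i+e_l}|\le4.$$

Then $\omega_2\le2|z_i|+|\nabla_1z|\le6\omega_1$, so

$$|\nabla Z|\le6\omega_1|\nabla z|\le12\langle\nu,\nabla Z\rangle.$$

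Moreover, $|q-\nu|\le2|\nabla\mathbf f|/|\nabla z|$. This follows from $q=\nabla\mathbf x/|\nabla\mathbf x|$ when $\nabla\mathbf x\ne0$, and from $|\nabla\mathbf f|=|\nabla z|$ when $\nabla\mathbf x=0$. Hence $|\langle q-\nu,\nabla Z\rangle|\le8|\nabla\mathbf f|$, and (A4) holds.

Combining (A2)–(A4) and absorbing $\|z\|^2/2$ into the left side, we obtain

$$\|z\|^2\le128+384\,\theta(\mathbf f)+576\sum_i\eta_i|(\nabla\mathbf f)_i|.$$

Since $\mathbf f$ is deterministic, (A1) gives (ii).

For (iii), choose $m=\lfloor\Theta/4\rfloor\ge\Theta/8$ pixels. Give them independent fair values in $\{0,1\}$ and set the other pixels to zero, so that $\theta(\mathbf f)\le\Theta$. At each chosen pixel, $\mathbf y_i\in[0,1]$ with probability $1/2$, and the posterior variance of $\mathbf f_i$ is then $1/4$. The Bayes risk is therefore $m/8\ge\Theta/64$. ■
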